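\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Yb}{\overline{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{UCB Algorithm for Exponential Rewards\\ with an Arbitrary Fading Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Multi-Armed Bandit (MAB) problems whose arms are Rayleigh fading channels. The rewards are exponentially distributed, but they need not be independent over time: each channel has an arbitrary, unknown spectral density, and no rate of decay is assumed for its correlations. We give a policy, named Opportunistic Multiplicative Upper Confidence Bound (O-MUCB), that knows only the number of arms. On every such problem, its expected regret is asymptotically at most the Lai--Robbins bound for independent exponential rewards with the same means. This divides the constant of the MUCB theorem of Jouini and Moy by more than eight and removes its hypothesis of independence over time. Moreover, the expected average reward of O-MUCB converges to that of the best switching policy that knows the spectra.
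\end{abstract}

\section{Introduction}

A decision maker who learns only from its own actions has to balance trying poorly known options against using the one that looks best. The multi-armed bandit (MAB) problem is the basic model of this conflict \cite{LR85,Agrawal95}. In channel selection the arms are radio channels and the reward is the received power, which is exponentially distributed under Rayleigh fading.

The usual solution ranks the arms by Upper Confidence Bound (UCB) indexes. For exponential rewards, Jouini and Moy \cite{JM12} proposed the multiplicative index $MUCB(\alpha)$. With $\mu^*$ the best mean and $\rho_k\mu^*$ the mean of arm $k$, they proved that independent and identically distributed (i.i.d.) rewards lead to a regret
\begin{equation}
\E[R_t]\le\sum_{k:\rho_k<1}\frac{4\alpha\mu^*}{1-\rho_k}\ln t+o(\ln t),\qquad \alpha>4 .
\label{eq:JM}
\end{equation}
The smallest possible constant is that of Lai and Robbins \cite{LR85}. It is attained by kl-UCB \cite{Cappe13} and by Thompson sampling \cite{Korda13}. Qin et al.\ \cite{Qin25} combine it with nearly minimax guarantees, Chan \cite{Chan20} attains it without knowing the exponential family, and Ramdas \cite{Ramdas26} characterizes the reward classes in which its analogue is attainable. All these optimality results concern i.i.d.\ rewards, and Fan and Glynn \cite{FG25} show that optimized policies can be fragile under serial dependence.

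Fading channels, however, are correlated in time, and they keep evolving while they are not observed. For such \emph{restless} arms, logarithmic regret is known for finite Markov chains \cite{Tekin12,Liu13} and for $\varphi$-mixing processes with summable coefficients \cite{GK19}. The policies are tuned with a bound on the mixing, which also enters the regret constant. Without such a bound, \cite{Liu13} obtains a regret slightly above the logarithmic order. Ortner et al.\ \cite{Ortner14} compete with the best switching policy, again for finite Markov chains.

This paper shows that Rayleigh fading requires no mixing rate, known or unknown, and no increase of the constant. One policy satisfies the Lai--Robbins bound of the i.i.d.\ problem for \emph{all} spectral densities. We know of no earlier logarithmic bound for this class, with any constant.

Time averages can converge arbitrarily slowly in this class, so the usual concentration arguments are not available. We use an alternative instead. If some switching rule earns more than $\mu^*$ per slot, a cheap trial finds such a rule and the regret becomes negative. If no rule does, this fact itself forces the deviation inequalities that a multiplicative index needs.

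Section~\ref{sec:mab} describes the model and Section~\ref{sec:alg} the policy. Section~\ref{sec:analysis} states the main theorem and derives it from five lemmas. Section~\ref{sec:conc} concludes, and the Appendix contains the remaining proofs.

\section{Multi-Armed Bandits with Rayleigh Fading}
\label{sec:mab}

There are $K\ge2$ arms. Arm $k$ has a complex gain $h_{k,t}$ in slot $t$ and offers the reward $X_{k,t}=|h_{k,t}|^2$.

\begin{assumption}[Rayleigh fading]
\label{ass:fading}
The processes $(h_{k,t})_{t\in\mathbb Z}$, $1\le k\le K$, are independent of each other. Each is a centered, circularly symmetric, stationary complex Gaussian process with a spectral density:
\[
c_k(s)=\E[h_{k,t+s}\overline{h_{k,t}}]=\int_0^1e^{2\pi\sqrt{-1}\,s\omega}f_k(\omega)\,d\omega,
\qquad f_k\ge0,\qquad \mu_k=c_k(0)\in(0,\infty).
\]
\end{assumption}

Thus $X_{k,t}$ is exponential with mean $\mu_k$. Constant densities give the i.i.d.\ model of \cite{JM12}. The assumption also covers Gauss--Markov fading, the Clarke--Jakes spectrum, and correlations that vanish more slowly than any prescribed rate.

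In each slot $t=0,1,\dots$ the gambler selects an arm $I_t$, using past observations and private randomness. It observes only $r_t=X_{I_t,t}$. Let $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $\rho_k=\mu_k/\mu^*$. An arm is optimal if $\Delta_k=0$. Several arms may be optimal; we fix one and denote it by $*$. As in \cite{JM12}, the regret is $R_t=t\mu^*-\sum_{s<t}r_s$. Hence
\begin{equation}
\E[R_t]=\E\Big[\sum_{s=0}^{t-1}\ell_s\Big],\qquad \ell_s=X_{*,s}-r_s,
\label{eq:loss}
\end{equation}
and we call $\ell_s$ the loss of slot $s$. With dependent rewards, $\E[R_t]$ is no longer determined by the expected numbers of pulls, and it can be negative.

Let $V_m$ be the supremum of $\E[\sum_{s<m}r_s]$ over all policies, including those that know $f_1,\dots,f_K$. Restarting a policy and using stationarity gives $V_{m+m'}\ge V_m+V_{m'}$. Therefore
\begin{equation}
v=\lim_{m\to\infty}\frac{V_m}{m}=\sup_{m\ge1}\frac{V_m}{m}
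\label{eq:v}
\end{equation}
exists, and $\mu^*\le v\le K\mu^*$. It is the best possible expected reward per slot.

\section{Opportunistic multiplicative upper confidence bound algorithm}
\label{sec:alg}

Let $d(z)=z-1-\ln z$. For $u\ge0$, let $M(u)\ge1$ be the solution of $d(1/M(u))=u$. The function $M$ is continuous and increasing, and $M(0)=1$. To $m$ rewards with sample mean $\Yb$ and a level $b$ we associate the multiplicative index $\Yb M(b/m)$. This is the kl-UCB index of the exponential family \cite{Cappe13}.

We also use the algorithm Exp3, only through the following guarantee.

\begin{fact}[{\cite[Corollary 3.2]{Auer02}}]
\label{fact:exp3}
Consider $J$ actions whose payoffs lie in $[0,1]$ and are fixed in advance. Over any number of rounds not exceeding $N$, the expected payoff of Exp3 tuned for $N$ rounds is at least that of the best action minus $3\sqrt{NJ\ln J}$.
\end{fact}

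A \emph{plan} is a deterministic policy whose horizon is a power of two and which sees each reward $r$ only through $\min\{\lfloor2^pr\rfloor,4^p\}$, for some integer $p\ge1$. There are countably many plans; we list them as $\sigma_1,\sigma_2,\dots$ To \emph{repeat} a plan is to restart it with an empty history whenever its horizon is reached.

Let $t_i=\lceil e^{i^2}\rceil$. O-MUCB plays arm $1$ before $t_1$. Epoch $i\ge1$ consists of the slots $t_i\le s<t_{i+1}$ and uses the parameters
\[
n=i^{10},\qquad \epsilon=i^{-1/2},\qquad b=2i+\sqrt i,\qquad g=\Big\lfloor\frac{t_{i+1}}{4Kn}\Big\rfloor,
\]
together with the largest power of two $w$ such that $w^{16}\le i$. The epoch starts with a nonempty set $A_i$ of \emph{active} arms; the others are \emph{suspended}. All arms belong to $A_1$. Every random draw below uses fresh randomness.

\emph{1) Trial.} The epoch begins with blocks of $w^5$ slots, whose types are drawn independently.
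\begin{itemize}
\item For each $k$, with probability $1/(Kw)$, the block is a \emph{control block for $k$}: arm $k$ is played throughout.
\item With probability $1-1/w$, it is a \emph{search block}, cut into $w^4$ segments of $w$ slots. A new copy of Exp3, tuned for $w^4$ rounds, selects one of $\sigma_1,\dots,\sigma_w$ for each segment. The selected plan is repeated until the segment ends, and its payoff is $w^{-2}\sum_s\min\{r_s,w\}$.
\end{itemize}
With $U_j$ the total reward of block $j$, set
\[
D_{k,j}=U_j\big(1-Kw\1\{\text{$j$ is a control block for $k$}\}\big),\qquad W_{k,j}=D_{k,1}+\dots+D_{k,j}.
\]
So $W_{k,j}$ estimates the advantage of the trial over arm $k$. The trial stops after the first block $j$ such that
\begin{equation}
\min_kW_{k,j}<jw^4-w^8,
\label{eq:stop}
\end{equation}
or when the epoch ends.

\emph{2) Exploitation.} After the trial, every slot not used for a probe (see below) is given to a new copy of Exp3 on the arms of $A_i$. It is tuned for $t_{i+1}$ rounds and receives the payoffs $i^{-3}\min\{r_s,i^3\}$. If only one arm is active, that arm is played.

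\emph{3) Probes.} The last $2Kng$ slots of the epoch form $2Kn$ windows of length $g$, allotted to the arms in cyclic order. A probe time is drawn uniformly in each window. Let $s_{k,1}<\dots<s_{k,2n}$ be the probe times of arm $k$. For $m\le n$, define the means of its two series of probes,
\[
\Yb_{k,m}=\frac1m\sum_{j=1}^mX_{k,s_{k,j}},\qquad \Yb'_{k,m}=\frac1m\sum_{j=1}^mX_{k,s_{k,n+j}} .
\]
These variables are defined whether or not the probes are played. We call the trial \emph{late} if it has not stopped before the first window. If $g=0$ or the trial is late, no probe is played and $A_{i+1}$ contains all the arms. Otherwise:
\begin{itemize}
\item Each active arm is played at its first $n$ probe times. This gives the reference level
\[
\theta=(1+\epsilon)^{-3}\max_{k\in A_i}\Yb_{k,n}.
\]
An active arm $k$ is suspended in epoch $i+1$ if and only if $\Yb_{k,n}M(i^3/n)<\theta$.
\item Each suspended arm $k$ is then played along its second series, until the first $m\le n$ with $\Yb'_{k,m}M(b/m)<\theta$. If there is such an $m$, the arm stays suspended. If not, it becomes active.
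\end{itemize}
An arm that attains the maximum in $\theta$ stays active, so $A_{i+1}$ is nonempty.

Several ingredients are borrowed. The estimates $D_{k,j}$ use the importance weighting of \cite{Auer02}. Running a bandit algorithm on blocks to handle strategies with memory is standard; see \cite{Arora12}. Rule \eqref{eq:stop} is a budget constraint in the spirit of conservative bandits \cite{Wu16}.

\section{Analysis of the O-MUCB policy}
\label{sec:analysis}

\subsection{Consistency and optimality of O-MUCB}

\begin{theorem}[Lai--Robbins bound for every spectrum]
\label{thm:main}
For all $K\ge2$ and all channels satisfying Assumption~\ref{ass:fading}, O-MUCB satisfies
\begin{equation}
\limsup_{t\to\infty}\frac{\E[R_t]}{\ln t}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\rho_k-1-\ln\rho_k}
\label{eq:main}
\end{equation}
and
\begin{equation}
\lim_{t\to\infty}\frac1t\,\E\Big[\sum_{s<t}r_s\Big]=v .
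\label{eq:avg}
\end{equation}
\end{theorem}

Since $d(\rho)\ge(1-\rho)^2/2$ on $(0,1]$, the term of arm $k$ in \eqref{eq:main} is at most $2\mu^*/(1-\rho_k)$. The same term in \eqref{eq:JM} exceeds $16\mu^*/(1-\rho_k)$. No smaller function of the means can replace the right-hand side of \eqref{eq:main}. Indeed, the model contains all i.i.d.\ exponential problems, and on these the right-hand side is the lower bound of \cite{LR85}. In this sense the flat spectrum is the hardest one.

When $v=\mu^*$, the quantity $\E[R_t]$ is also the regret against the best policy that knows the spectra. This case includes arbitrarily slow decay of correlations. For instance, let the arms $k\ne*$ be i.i.d.\ and let $f_*\ge\max_{k\ne*}\mu_k$ be otherwise arbitrary. Then $h_*$ has a white component of power $\max_{k\ne*}\mu_k$, so arm $*$ always has the largest conditional mean. On the other hand, $v>\mu^*$ whenever $f_*$ vanishes on an interval, because $h_*$ is then perfectly predictable (see Lemma~\ref{lem:dev}(a)).

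The theorem relies on the Gaussian origin of the rewards. Exponential marginals and mixing do not suffice.

\begin{proposition}[Proof in \ref{app:counter}]
\label{prop:counter}
There are two independent, stationary and mixing reward processes with exponential marginals that have the following property. Every policy with regret $O(\ln t)$ on each i.i.d.\ exponential problem has $\E[R_t]\ge t^{1-o(1)}$ on these two arms, along a sequence of times $t\to\infty$.
\end{proposition}

\subsection{Learning Anomalies and Regret of O-MUCB}

Asymptotic notation refers to $i\to\infty$ and may depend on the channels. It is uniform in the time $t$ at which the regret is evaluated. The first lemma shows that trials are always cheap, and that they collect the gain from switching when there is one.

\begin{lemma}[Trials. Proof in \ref{app:trial}]
\label{lem:trial}
(a) The expected loss over the trial slots of epoch $i$ that precede $t$ is at most $O(\sqrt i)$. If $v=\mu^*$, the trial is late with probability $O(i/t_{i+1})$.

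(b) If $v>\mu^*$, then \eqref{eq:avg} holds.
\end{lemma}

The second lemma replaces a mixing assumption. For an integer $g\ge1$, define the prediction error of the optimal channel and the window average of arm $k$ by
\[
a_g=\mathrm{Var}\big(h_{*,g}\,\big|\,h_{*,s},\ s\le0\big),\qquad Q_{k,g}=\frac1g\sum_{s=1}^gX_{k,s}.
\]

\begin{lemma}[Deviations when switching does not pay. Proof in \ref{app:dev}]
\label{lem:dev}
Suppose that $v=\mu^*$, and let $k\ne*$.

(a) We have $a_1\ge\mu_k$, and $a_g\uparrow\mu^*$ as $g\to\infty$. If several arms are optimal, each of them is i.i.d.

(b) For all $g\ge3$ and $\epsilon\in(0,1]$,
\[
\P\big(Q_{k,g}>(1+\epsilon)^2a_g\big)\le\Big(\frac{9\ln g}{\epsilon^2g}\Big)^{1+\epsilon}.
\]

(c) If $\mu_k<x<\mu^*$ and $\kappa=\mu_k\,d(x/\mu_k)$, then
\[
\liminf_{g\to\infty}\frac{-\ln\P(Q_{k,g}>x)}{\ln g}\ge\frac{\kappa}{\kappa+\mu^*-x}.
\]
The right-hand side is positive, and it tends to $1$ as $x\uparrow\mu^*$.
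\end{lemma}

Nothing is known about the speed at which $a_g$ approaches $\mu^*$. What matters is that the level $a_g$ in (b) is also the level that governs the lower deviations of arm $*$ when its probes are $g$ slots apart.

Adapting the terminology of \cite{JM12}, we distinguish two learning anomalies.

\begin{definition}[Anomalies]
The \emph{anomaly of type 1} in epoch $i$ is the event $\phi_{1,i}$ that $A_i$ contains a suboptimal arm. The \emph{anomaly of type 2} is the event $\phi_{2,i}=\{*\notin A_i\}$. We write $G_i$ for the event that neither occurs.
\end{definition}

\begin{lemma}[Upper bound of Anomaly 2. Proof in \ref{app:an2}]
\label{lem:an2}
If $v=\mu^*$, then $\P(\phi_{2,i})=O(2^{-i}/t_{i+1})$.
\end{lemma}

\begin{lemma}[Upper bound of Anomaly 1. Proof in \ref{app:an1}]
\label{lem:an1}
If $v=\mu^*$, then $\P(\phi_{1,i})=O(e^{-3i^2/4})$.
\end{lemma}

\begin{lemma}[Cost of the probes. Proof in \ref{app:probe}]
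\label{lem:probe}
Suppose that $v=\mu^*$ and $\Delta_k>0$. Let $L_{k,i}$ be the total loss of the probes of arm $k$ played in epoch $i$ before $t$. Then
\[
\E[\1_{G_i}L_{k,i}]\le2i\Big(\frac{\Delta_k}{d(\rho_k)}+o(1)\Big).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $v>\mu^*$, Lemma~\ref{lem:trial}(b) gives \eqref{eq:avg}. Then $\E[R_t]/t\to\mu^*-v<0$, which implies \eqref{eq:main}.

Suppose that $v=\mu^*$. We bound the expected loss over the slots of epoch $i$ that precede $t$. The trial contributes at most $O(\sqrt i)$. For the other slots, note that
\[
\ell_s\le\big(\min\{X_{*,s},i^3\}-\min\{r_s,i^3\}\big)+(X_{*,s}-i^3)^+ .
\]
Summed over the epoch, the last term has mean at most $t_{i+1}\mu^*e^{-i^3/\mu^*}=o(1)$. We consider three events, all determined before the epoch starts.

On $\phi_{2,i}$, the contribution is at most $i^3t_{i+1}\P(\phi_{2,i})+o(1)=o(1)$, by Lemma~\ref{lem:an2}.

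On $\phi_{1,i}\setminus\phi_{2,i}$, arm $*$ is active. Condition on all the gains and on all the private randomness except that of the exploitation step of this epoch. The set $A_i$, the exploitation slots and their payoffs are then fixed, so Fact~\ref{fact:exp3} applies. There are at most $2Kn$ probes. By Lemma~\ref{lem:an1}, the contribution is at most
\[
\P(\phi_{1,i})\,i^3\big(3\sqrt{t_{i+1}K\ln K}+2Kn\big)+o(1)=o(1).
\]

On $G_i$, the slots after the trial in which an optimal arm is played have expected loss zero. If $*$ is the only optimal arm, their loss is identically zero. Otherwise, by Lemma~\ref{lem:dev}(a), the current rewards of the optimal arms are independent of the past and of the choice of arm, and have the same mean. After the trial, suboptimal arms are played only as probes, and Lemma~\ref{lem:probe} applies.

Let $C$ be the right-hand side of \eqref{eq:main}. We have shown that epoch $i$ contributes at most $2i(C+o(1))$ to \eqref{eq:loss}. For $t_I\le t<t_{I+1}$, summing over $i\le I$ gives $\E[R_t]\le(C+o(1))I^2$, and $I^2\le\ln t$. This proves \eqref{eq:main}. Finally $\E[R_t]\ge0$ by \eqref{eq:v}, so \eqref{eq:avg} holds too.
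\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The optimal logarithmic regret bound for i.i.d.\ exponential rewards holds for all independent Rayleigh channels that have a spectral density. It is achieved by one policy, which also attains the best long-run reward. The result is asymptotic, and the parameters of O-MUCB were chosen to keep the proofs short rather than for practical use. The constant is optimal as a function of the means; we do not claim that it is optimal for each spectrum. That question, finite-time bounds, singular spectra and dependence between channels remain open here.

\section{Appendix}

\subsection{Gaussian facts and large deviations inequalities}
\label{app:tools}

We use four classical facts.

\begin{fact}
\label{fact:mix}
We have $\mathrm{Cov}(X_{k,t},X_{k,t+s})=|c_k(s)|^2$, which tends to $0$ by the Riemann--Lebesgue lemma. A stationary Gaussian process whose correlations tend to $0$ is mixing \cite[Ch.~14]{CFS82}. Hence every power of the time shift is ergodic for the $K$ channels jointly.
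\end{fact}

\begin{fact}[{Prediction theory \cite[Ch.~XII]{Doob53}}]
\label{fact:pred}
Given $(h_{*,s})_{s\le0}$, the gain $h_{*,g}$ is its conditional mean plus an independent circular Gaussian variable of variance $a_g$. The number $a_g$ is nondecreasing in $g$, and it is the limit as $m\to\infty$ of the conditional variance given $(h_{*,s})_{-m<s\le0}$. If $a_1>0$, the deterministic term of the Wold decomposition corresponds to the singular part of the spectrum. There is no such part here, so $a_1>0$ implies $a_g\uparrow\mu^*$. If $a_1=\mu^*$, the gains are i.i.d.
\end{fact}

\begin{fact}[\cite{Prekopa73}]
\label{fact:lc}
A sum of independent exponential variables has a log-concave density, and hence a log-concave survival function.
\end{fact}

\begin{fact}[\cite{HR55}]
\label{fact:hr}
If $Z_1,Z_2,\dots$ are independent and centered, and $0<\gamma_1\le\gamma_2\le\cdots$, then
$\P(\exists j:|Z_1+\dots+Z_j|\ge\gamma_j)\le\sum_j\E[Z_j^2]/\gamma_j^2$.
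\end{fact}

Now fix an epoch $i$ with $g\ge1$. The three inequalities below hold for $\Yb'$ as well as for $\Yb$.

\emph{Lower deviations.} Assume $a_g>0$. Let $\mathcal F_i$ be generated by all the gains before $t_i$ and all the private randomness. The set $A_i$ and the probe times are $\mathcal F_i$-measurable. Since $t_{i+1}\ge10t_i$, the first window starts at least $0.4\,t_{i+1}\ge g$ slots after $t_i$. Since $K\ge2$, successive probe times of arm $*$ are at least $g$ apart.

If $h$ is a constant $h_0$ plus a circular Gaussian variable of variance $a\ge a_g$, then for $\lambda\ge0$
\[
\E\big[e^{-\lambda|h|^2}\big]=\frac{e^{-\lambda|h_0|^2/(1+\lambda a)}}{1+\lambda a}\le\frac1{1+\lambda a_g}.
\]
By Fact~\ref{fact:pred} and successive conditioning, $\E[e^{-\lambda m\Yb_{*,m}}\mid\mathcal F_i]\le(1+\lambda a_g)^{-m}$. Markov's inequality with $\lambda a_g=1/z-1$ gives
\begin{equation}
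\P\big(\Yb_{*,m}\le za_g\mid\mathcal F_i\big)\le e^{-m\,d(z)},\qquad 0<z\le1,\quad m\le n.
\label{eq:low}
\end{equation}

\emph{Upper deviations.} Given all the gains, the rewards at the probe times of arm $k$ are independent. Their conditional means are the window averages, each of which has the law of $Q_{k,g}$. Chebyshev's inequality gives, for $x,\gamma>0$ and $m\le n$,
\begin{equation}
\P\big(\Yb_{k,m}>x+\gamma\big)\le n\P(Q_{k,g}>x)+\frac{2\mu_k^2}{m\gamma^2}.
\label{eq:cheb}
\end{equation}
When all the rewards of arm $k$ in the epoch are at most $i^3$, we can use Hoeffding's inequality instead. As $n=i^{10}$, this gives
\begin{equation}
\P\big(\Yb_{k,n}>x+\gamma\big)\le n\P(Q_{k,g}>x)+t_{i+1}e^{-i^3/\mu^*}+e^{-2i^4\gamma^2}.
\label{eq:hoef}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trial}}
\label{app:trial}

We define $U_j$, $D_{k,j}$ and $W_{k,j}$ for all $j$ by letting the trial of epoch $i$ run forever, and we put $W_{k,0}=0$. Let $U_{k,j}$ be the sum of $X_{k,s}$ over block $j$, so that $\E[U_{k,j}^2]\le2\mu^{*2}w^{10}$.

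(a) Fix an integer $J\ge1$. Let $\tau$ be the minimum of $J$ and the first $j$ satisfying \eqref{eq:stop}, and let $L$ be the loss over the first $\tau$ blocks. The type of block $j$ is independent of the pair $(\1\{\tau\ge j\},U_{*,j})$, and $U_j=U_{*,j}$ in a control block for $*$. Hence
\[
\E[W_{*,\tau}]=\E\Big[\sum_{j\le\tau}(U_j-U_{*,j})\Big]=-\E[L].
\]
Inequality \eqref{eq:stop} fails at $j=\tau-1$. With $\beta=w^4/2$, it follows that
\[
W_{*,\tau}\ge(\tau-1)w^4-w^8-KwU_{*,\tau}\ge\beta\tau-2w^8-\sum_{j\ge1}(KwU_{*,j}-\beta j)^+ .
\]
The $U_{*,j}$ have a common law, and $\sum_{j\ge1}(z-\beta j)^+\le z^2/(2\beta)$. So the last sum has mean at most $2K^2\mu^{*2}w^8$, and
\begin{equation}
\E[L]+\beta\,\E[\tau]\le2(1+K^2\mu^{*2})w^8=O(\sqrt i).
\label{eq:trial}
\end{equation}
Take for $J$ the number of complete blocks of the epoch before $t$, if there are any. The remaining incomplete block costs at most $\E[U_{*,1}]=\mu^*w^5$. This proves the first claim.

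Suppose $v=\mu^*$, and let $J$ be the number of complete blocks in the epoch. Running $\tau$ blocks and then playing $*$ until the end of block $J$ is a policy that uses no observation made before $t_i$. By stationarity and \eqref{eq:v}, $\E[L]\ge0$. So \eqref{eq:trial} gives $\E[\tau w^5]=O(w^9)=O(i)$. For large $i$, a late trial has $\tau w^5\ge0.4\,t_{i+1}$, and Markov's inequality proves the second claim.

(b) Let $0<5\delta<v-\mu^*$. By \eqref{eq:v}, some policy whose horizon $m$ is a power of two earns more than $v-\delta$ per slot in expectation. By fixing its private randomness, we can take it deterministic. For each sequence of earlier arms, its next choice is a finitely valued Borel function of the corresponding rewards. Each of these finitely many functions agrees with a function of the quantized rewards outside an event of arbitrarily small probability, provided $p$ is large. The rewards are integrable. Hence there are a plan $\sigma$ of horizon $m$ and a constant $B$ such that $\sigma$ earns more than $v-\delta$ per slot even when each reward is counted as $\min\{r,B\}$.

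Let $\xi_s$ be these truncated rewards when $\sigma$ is repeated from $t_i$ on, and set
\[
\Gamma=\max_k\ \sup_{j\ge0}\ \sum_{s=t_i}^{t_i+jm-1}(3\delta+X_{k,s}-\xi_s).
\]
The sum over one period has negative mean. By Fact~\ref{fact:mix} and Birkhoff's theorem, $\Gamma$ is almost surely finite. Its law does not depend on $i$.

For large $i$, the plan $\sigma$ is among $\sigma_1,\dots,\sigma_w$, its horizon divides $w$, and $w\ge\max\{B,1/\delta\}$. Write $\E_h$ for expectation given all the gains. Given the gains, the payoffs of all plans on all segments are fixed. Fact~\ref{fact:exp3} then yields, for large $i$,
\begin{equation}
\E_h[U_j]\ge\Big(1-\frac1w\Big)\Big(\sum_{s\in\text{block }j}\xi_s-3w^2\sqrt{w^5\ln w}\Big)\ge\sum_{s\in\text{block }j}\xi_s-\delta w^5 .
\label{eq:block}
\end{equation}
Since $\E_h[D_{k,j}]=\E_h[U_j]-U_{k,j}$, we get $\E_h[W_{k,j}]\ge2\delta jw^5-\Gamma$. If $\Gamma\le w^8/2$ and \eqref{eq:stop} holds at $j$, then for some $k$
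\[
W_{k,j}-\E_h[W_{k,j}]\le-\delta jw^5-w^8/2 .
\]
Given the gains, $D_{k,1},D_{k,2},\dots$ are independent. Also $|D_{k,j}|\le Kw\sum_{k'}U_{k',j}$, so $\E[D_{k,j}^2]=O(w^{12})$. Let $\zeta_i$ be the probability that \eqref{eq:stop} ever holds. Applying Fact~\ref{fact:hr} conditionally on the gains, we find
\[
\zeta_i\le\P(\Gamma>w^8/2)+\sum_{j\ge1}\frac{O(w^{12})}{(\delta jw^5+w^8/2)^2}=\P(\Gamma>w^8/2)+O(1/w)\longrightarrow0 .
\]

Consider the first $N$ slots of the epoch, for any $N\le t_{i+1}-t_i$. By \eqref{eq:block}, the unstopped trial earns at least $(v-2\delta)N-vw^5$ there in expectation. O-MUCB coincides with it outside an event of probability $\zeta_i$. By the Cauchy--Schwarz inequality, that event costs at most $NK\mu^*\sqrt{2\zeta_i}$. Summing over the epochs gives $\liminf_t t^{-1}\E[\sum_{s<t}r_s]\ge v-2\delta$. As $\delta$ is arbitrary and $V_t\le vt$, \eqref{eq:avg} follows.

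\subsection{Proof of Lemma~\ref{lem:dev}}
\label{app:dev}

We first show that every stopping time $\tau\in\{1,\dots,g\}$ of the sequence $(X_{k,s})_{s\ge1}$ satisfies
\begin{equation}
\E\Big[\sum_{s=1}^{\tau}(X_{k,s}-a_g)\Big]\le0 .
\label{eq:nogain}
\end{equation}
The idea is to leave arm $*$ only after a long and deep fade. For $m\ge1$ and $\delta>0$, the event
\[
F=\{X_{*,s}\le\delta\text{ for all }-m<s\le0\}
\]
has positive probability. Consider the following policy on the slots $-m<s\le g$: it plays $k$ in the slots $1,\dots,\tau$ if $F$ occurs, and it plays $*$ in every other case. Since $v=\mu^*$, its expected loss is nonnegative, by stationarity and \eqref{eq:v}. The two channels are independent, so this reads
\[
\E\Big[\sum_{s=1}^\tau X_{k,s}\Big]\le\sum_{s=1}^g\P(\tau\ge s)\,\E[X_{*,s}\mid F].
\]
The gain $h_{*,s}$ is a fixed linear combination of $(h_{*,u})_{-m<u\le0}$ plus an independent centered residual. On $F$, the combination is $O(\sqrt\delta)$. Let $\delta\to0$ and then $m\to\infty$. By Fact~\ref{fact:pred}, $\E[X_{*,s}\mid F]$ tends to $a_s\le a_g$. This proves \eqref{eq:nogain}.

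(a) Taking $g=1$ in \eqref{eq:nogain} gives $a_1\ge\mu_k>0$, so $a_g\uparrow\mu^*$ by Fact~\ref{fact:pred}. If some $k\ne*$ is optimal, then $a_1=\mu^*$ and arm $*$ is i.i.d. Any optimal arm can take the role of $*$ in this argument.

(b) Write $a=a_g$, $S_j=\sum_{s=1}^j(X_{k,s}-a)$ and $z=\epsilon ag/2$. For $j\ge0$, let $E_j$ be the event that the sequence $(S_{j+u}-S_j)_{1\le u\le g}$ enters $[z,\infty)$ without having taken a negative value before.

Let $\tau$ be the first $u\ge1$ with $S_u\notin[0,z)$, or $g$ if this is smaller. Rewards are nonnegative, so $S_\tau\ge-a$. Moreover $S_\tau\ge z$ on $E_0$. By \eqref{eq:nogain} and stationarity,
\[
\P(E_j)=\P(E_0)\le a/z .
\]

We now count last passage times, as in the rising sun lemma of F.~Riesz. Let $\Lambda=2\mu_k\ln g$. Suppose that $S_g\ge2z$ and that $X_{k,s}\le\Lambda$ for $1\le s\le g$. For $y\in[0,z]$, let $j(y)$ be the last $j\in\{0,\dots,g\}$ with $S_j\le y$. Then $j(y)<g$, the event $E_{j(y)}$ occurs, and $S_{j(y)}\le y<S_{j(y)}+\Lambda$. So each value of $j(y)$ comes from a set of levels $y$ of length at most $\Lambda$. Hence at least $z/\Lambda$ of the events $E_0,\dots,E_{g-1}$ occur. Markov's inequality and $\mu_k\le a$ give
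\begin{equation}
\P\big(Q_{k,g}\ge(1+\epsilon)a\big)=\P(S_g\ge2z)\le ge^{-\Lambda/\mu_k}+\frac\Lambda z\cdot\frac{ga}{z}\le\frac1g+\frac{8\ln g}{\epsilon^2g}\le\frac{9\ln g}{\epsilon^2g}.
\label{eq:tail}
\end{equation}

Diagonalizing the covariance matrix of $(h_{k,1},\dots,h_{k,g})$ shows that $Q_{k,g}$ is a sum of independent exponential variables, whose means $\lambda_j$ add up to $\mu_k$. By Fact~\ref{fact:lc}, $\Psi(x)=-\ln\P(Q_{k,g}>x)$ is convex, and $\Psi(0)=0$. Therefore $\Psi((1+\epsilon)^2a)\ge(1+\epsilon)\Psi((1+\epsilon)a)$, and (b) follows from \eqref{eq:tail}.

(c) Let $\lambda=\max_j\lambda_j$. For $0\le u<1/\lambda$, convexity gives
\[
\ln\E\big[e^{uQ_{k,g}}\big]=-\sum_j\ln(1-u\lambda_j)\le-\frac{\mu_k}{\lambda}\ln(1-u\lambda).
\]
Chernoff's bound with $u\lambda=1-\mu_k/x$ yields $\Psi(x)\ge\kappa/\lambda$.

Next, an exponential variable $Z$ of mean $\lambda$ satisfies $\P(Z>u+y)\ge e^{-y/\lambda}\P(Z>u)$ for all real $u$ and all $y\ge0$. Conditioning on the other summands of $Q_{k,g}$, we obtain
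\[
\Psi(x+y)\le\Psi(x)+y/\lambda\le(1+y/\kappa)\Psi(x).
\]
Fix $\epsilon\in(0,1]$ and take $y=(1+\epsilon)\mu^*-x$. Since $a_g\le\mu^*$, \eqref{eq:tail} gives $\Psi(x+y)\ge(1-o(1))\ln g$ as $g\to\infty$. Hence $\liminf_g\Psi(x)/\ln g\ge\kappa/(\kappa+y)$. Letting $\epsilon\to0$ proves (c).

\subsection{Proof of Lemma~\ref{lem:an2}}
\label{app:an2}

Let $i$ be large, and let $\Omega_i$ be the event that $\Yb_{k,n}>(1+\epsilon)^3a_g$ for some $k\ne*$. We have $\ln g=(i+1)^2-O(\ln i)$ and $\epsilon=i^{-1/2}$. So the bound of Lemma~\ref{lem:dev}(b) is at most $\exp(-i^2-i^{3/2})$. Apply \eqref{eq:hoef} with $x=(1+\epsilon)^2a_g$ and $\gamma=\epsilon a_g\ge\mu_ki^{-1/2}$. This gives
\[
\P(\Omega_i)=O\big(i^{10}\exp(-i^2-i^{3/2})\big).
\]

Suppose that $*\notin A_{i+1}$ and that $\Omega_i$ does not occur. Then the probes of epoch $i$ took place, and the maximum defining $\theta$ was attained by an arm other than $*$. Hence $\theta\le a_g$. There are two cases.
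\begin{itemize}
\item If $*\in A_i$, then $\Yb_{*,n}M(i^3/n)<a_g$. By \eqref{eq:low}, this inequality has probability at most $e^{-i^3}$.
\item If $*\notin A_i$, then $\Yb'_{*,m}M(b/m)<a_g$ for some $m\le n$. By \eqref{eq:low}, this has probability at most $ne^{-b}$ given $\mathcal F_i$.
\end{itemize}
As $\phi_{2,i}\in\mathcal F_i$, we conclude that
\[
\P(\phi_{2,i+1})\le\P(\Omega_i)+e^{-i^3}+ne^{-b}\,\P(\phi_{2,i}).
\]
Multiply by $t_{i+2}=e^{i^2+O(i)}$, and note that $ne^{-b}t_{i+2}/t_{i+1}=O(i^{10}e^{-\sqrt i})$. The numbers $u_i=t_{i+1}\P(\phi_{2,i})$ thus satisfy $u_{i+1}\le e^{-i}+u_i/3$ for large $i$. Hence $u_i=O(2^{-i})$.

\subsection{Proof of Lemma~\ref{lem:an1}}
\label{app:an1}

For any fixed $y\in(0,\mu^*)$, Lemma~\ref{lem:dev}(a) gives $(1+\epsilon)^3y/a_g\to y/\mu^*<1$. By \eqref{eq:low}, there is $c>0$ such that, for large $i$,
\begin{equation}
\P\big(\Yb_{*,n}<(1+\epsilon)^3y\big)\le e^{-cn}.
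\label{eq:ref}
\end{equation}

By Lemma~\ref{lem:dev}(c), we can fix $0<x_0<x<y<\mu^*$ such that $\P(Q_{k,g}>x_0)\le g^{-0.9}$ for every suboptimal $k$ and all large $g$. Suppose that the following four conditions hold in epoch $i$:
\begin{itemize}
\item arm $*$ is active;
\item the trial is not late;
\item $\Yb_{*,n}\ge(1+\epsilon)^3y$;
\item $\Yb_{k,n}\le x$ and $\Yb'_{k,n}\le x$ for every suboptimal $k$.
\end{itemize}
Then $\theta\ge y$. Both $M(i^3/n)$ and $M(b/n)$ tend to $1$, so for large $i$ every suboptimal arm is suspended in epoch $i+1$.

The probabilities that these conditions fail are bounded, in order, by Lemma~\ref{lem:an2}, Lemma~\ref{lem:trial}(a), \eqref{eq:ref}, and \eqref{eq:hoef} at level $x_0$ with $\gamma=x-x_0$. Each bound is $O(e^{-0.8i^2})$. Hence $\P(\phi_{1,i+1})=O(e^{-0.8i^2})$, which implies the lemma.

\subsection{Proof of Lemma~\ref{lem:probe}}
\label{app:probe}

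Fix $\mu_k<x<y<\mu^*$ and put $m_0=\lfloor b/d(x/y)\rfloor+1$, which is less than $n$ for large $i$. For $m\ge m_0$ we have $xM(b/m)<y$. Write $s_m=s_{k,n+m}$ and $Z_m=X_{*,s_m}-X_{k,s_m}$.

On $G_i$, arm $*$ is active and arm $k$ is suspended. The probes of $k$ played before $t$ therefore form an initial segment of its second series. If probe $m+1$ is played and $m\ge m_0$, then $\Yb'_{k,m}>x$ or $\theta<y$. The latter implies $\Yb_{*,n}<(1+\epsilon)^3y$. Consequently
\begin{equation}
\1_{G_i}L_{k,i}\le\max_{0\le j\le m_0}\sum_{m=1}^jZ_m+\sum_{m=m_0}^{n-1}X_{*,s_{m+1}}\Big(\1\{\Yb'_{k,m}>x\}+\1\{\Yb_{*,n}<(1+\epsilon)^3y\}\Big).
\label{eq:split}
\end{equation}

The $Z_m$ have mean $\Delta_k$ and variance at most $2\mu^{*2}$. By Fact~\ref{fact:mix}, their covariances are at most $\eta_i=\sup_{s\ge g}(|c_*(s)|^2+|c_k(s)|^2)$, which tends to $0$. Cut $1,\dots,m_0$ into groups of $u=\lceil m_0^{1/4}\rceil$ consecutive indices. A partial sum of the $Z_m-\Delta_k$ consists of complete groups and fewer than $u$ other terms. Bound the sum over each complete group by its absolute value, and each other term by $\max_{m\le m_0}|Z_m-\Delta_k|$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:split} has mean at most
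\[
\Delta_km_0+m_0\sqrt{2\mu^{*2}/u+\eta_i}+u\mu^*\sqrt{2m_0}=(\Delta_k+o(1))m_0 .
\]

Given the probe times, $X_{*,s_{m+1}}$ has mean $\mu^*$ and is independent of channel $k$. Put $\gamma=(x-\mu_k)/2$. By \eqref{eq:cheb}, the first indicator in \eqref{eq:split} contributes at most
\[
\mu^*\sum_{m=1}^n\Big(n\P(Q_{k,g}>\mu_k+\gamma)+\frac{2\mu_k^2}{m\gamma^2}\Big)=O(\ln i).
\]
Here we used Lemma~\ref{lem:dev}(c), by which the probability is at most a fixed negative power of $g$. By \eqref{eq:ref} and the Cauchy--Schwarz inequality, the second indicator contributes at most $\sqrt2\,n\mu^*e^{-cn/2}=o(1)$.

Since $b\sim2i$, we obtain $\E[\1_{G_i}L_{k,i}]\le2i\,(\Delta_k/d(x/y)+o(1))$. Letting $x\downarrow\mu_k$ and $y\uparrow\mu^*$ proves the lemma.

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Let $\mathcal E_\mu$ denote the exponential law of mean $\mu$. Arm 2 is i.i.d.\ with law $\mathcal E_1$. For $j\ge2$, put
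\[
\pi_j=\frac{e^{-j}}{10},\qquad \nu_j=\Big(1-\frac1j\Big)\mathcal E_{1/2}+\frac1j\,\mathrm{Unif}[2j,2j+1].
\]
Each $\nu_j$ has mean $5/2$. The density of $\sum_{j\ge2}\pi_j\nu_j$ is at most $e^{-x/3}/10$, which is below that of $\mathcal E_3$. So, with $\pi_1=1-\sum_{j\ge2}\pi_j$, there is a probability law $\nu_1$ such that $\sum_{j\ge1}\pi_j\nu_j=\mathcal E_3$. Its mean exceeds $3$.

Let $N_j=\lceil e^{j^2}\rceil$. Consider the Markov chain on $\{1,2,\dots\}$ that, in state $j$, stays put with probability $1-1/N_j$ and otherwise redraws its state from the law proportional to $(\pi_u/N_u)_{u\ge1}$. It is irreducible, aperiodic and reversible with respect to $\pi$, and we start it from $\pi$. Given the chain, the rewards of arm 1 are independent, with law $\nu_j$ in state $j$. This process is stationary and mixing, with marginal $\mathcal E_3$.

Let $T_{k,t}$ be the number of pulls of arm $k$ before $t$. Given the chain, every pull of arm 2 has expected loss at least $3/2$. Hence $\E[R_t]\ge\E[T_{2,t}]$.

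Take a policy with regret $O(\ln t)$ on the i.i.d.\ problem $(\mathcal E_{1/2},\mathcal E_1)$. For some $C$ and all large $t$, the event $\{T_{1,t}\le C\ln t\}$ has probability at least $1/2$ on that problem. Since $\nu_j\ge(1-1/j)\mathcal E_{1/2}$, it has probability at least $\frac12(1-1/j)^{C\ln t}$ on the i.i.d.\ problem $(\nu_j,\mathcal E_1)$. For $t=N_j$, the chain stays in state $j$ during the first $t$ slots with probability at least $\pi_j/e$. Therefore, as $j\to\infty$ with $t=N_j$,
\[
\E[R_t]\ge\frac{\pi_j}{2e}\Big(1-\frac1j\Big)^{C\ln t}(t-C\ln t)=t^{1-o(1)} .
\]

\end{document}
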